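# One Secret Bit for Social Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Smirnov and Starkov, altruistic reviewers blur their reviews to induce experimentation, and no planner is there to remember what they withhold. We ask how much private memory it takes to remove this friction. The answer is one bit. If each buyer can leave a binary note that only the next buyer reads, after paying, then the first best is attained exactly, at every discount factor and without commitment. With two quality levels and unbounded likelihood ratios, we also cover every finite noisy channel for the notes. The first best is attainable if and only if the channel has positive zero-error capacity. Otherwise, we determine the least loss under commitment up to constant factors. For normal experiences and patient reviewers, a bit that is sometimes lost yields a loss of the order of an explicit power of the discount rate. A bit that is sometimes flipped improves on having no notes by only a constant factor.

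## 1 Introduction

A society that learns about a product from its buyers needs some of them to buy when the evidence is mildly unfavorable. A platform can arrange this by keeping the evidence to itself and recommending the product until the case against it is strong. Reviewers who write in public cannot. As Smirnov and Starkov (2024) point out, whatever a reviewer hides from the next consumer is also hidden from every later reviewer.

The platform holds an entire database in private, while the reviewers hold nothing. This paper studies the ground in between. How much private memory does efficient social learning require, and how reliable must that memory be?

We keep the model of Smirnov and Starkov and add one feature. Besides her public review, a buyer leaves a *note* from a finite alphabet. Only the next consumer can read it, and only after she has paid. One may think of a flag that is shown to a verified buyer and then overwritten by her.

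Our first result is that a note of one bit replaces the whole database. This may be unexpected, since the efficient rule depends on a real-valued posterior, and publishing that posterior would stop purchases too early. The solution is a review that says "the posterior is either $l$ or $r$", together with a note that says which. The pairs can be chosen so that the next consumer is willing to buy. Having bought, she knows the posterior exactly, updates it, and hides it in a new pair. No reviewer wants to deviate, and the construction works for any prior over a bounded set of qualities.

We then let the notes pass through an arbitrary finite channel, keeping the two quality levels and unbounded likelihood ratios of the original model. The order of the welfare loss depends on the channel through one number, $\rho$: the largest probability with which one input can be conclusively told apart from another. The first best is attainable if and only if $\rho=1$. For $\rho<1$, we give a formula for the least loss under commitment that is tight up to constants.

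The table shows the outcome for normal experiences. Here $\delta$ is one minus the discount factor, and $d$ is the gap between the two qualities in standard deviations.

| Notes | Least average loss under commitment, as $\delta\to0$ |
|---|---|
| None | $\exp\{-(1+o(1))\,d\sqrt{2\ln(1/\delta)}\}$ |
| One bit, flipped with probability $\eta\in(0,\frac12]$ | $(1+o(1))\frac{\eta}{1-\eta}$ times the loss without notes |
| One bit, erased with probability $\eta\in(0,1)$ | Of order $\delta^{1/(1+\alpha)}$, where $\alpha>0$ solves $\alpha(1+\alpha)=\frac{2}{d^2}\ln\frac1{1-\eta}$ |
| One reliable bit | Exactly the first-best loss, which is $O(\delta\ln(1/\delta))$ |

Without commitment, the distinction between flipped and erased bits remains. Some equilibrium with an erased bit has a loss bounded by a positive power of $\delta$, although we do not show that it reaches the exponent in the table.

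Section 2 discusses related work, and Section 3 sets up the model. Section 4 explains the construction with three periods. Section 5 treats the infinite horizon with commitment, and Section 6 treats cheap talk. Section 7 concludes. All proofs are in the Appendix.

## 2 Literature Review

The closest paper is Smirnov and Starkov (2024). They identify the lack of memory as what separates reviewers from a planner, and they study the resulting noise in reviews. They do not quantify its cost or consider partial memory. We use their model, but none of their results. Bénabou and Vellodi (2024) study a related three-period model with verifiable disclosure.

In Kremer, Mansour, and Perry (2014) and Che and Hörner (2018), a designer with unrestricted private memory induces experimentation. Memory is also unrestricted for the designers in Arieli et al. (2024), Brandl, Huang, and Jain (2026), and Koh and Li (2026). Lorecchio and Monte (2023) confine a designer to finitely many ratings and find that this is costly when she is altruistic. We restrict only the *hidden* part of the record, and find that two hidden states are enough.

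Antic, Chakraborty, and Harbaugh (2025) show how two allies can reach their ideal decision in a public conversation without giving an observer grounds to object. Our reviewers have a similar aim. Their players, however, speak repeatedly and remember their own information, whereas ours speak once and leave.

Several of our tools are known. Writing a centered distribution as a mixture of centered two-point distributions is a classical step in the Skorokhod embedding (Kallenberg, 2002, Chapter 14). Signals that pool pairs of states are central to Kolotilin, Corrao, and Wolitzky (2025). Schieler and Cuff (2014) observe that one secret bit can keep an eavesdropper from reconstructing a long message with low distortion. What we add is that pairing can be repeated indefinitely with the same bit, while keeping every consumer willing to buy and every reviewer willing to comply.

Finally, our results on noisy notes relate to learning with finite memory (Cover, 1969; Hellman and Cover, 1970) and along noisy chains (Jackson, Malladi, and McAdams, 2026). In our setting an unlimited, noiseless public record is available. The limits on learning come from the requirement that this record keep consumers buying.

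## 3 The Model

### 3.1 Primitives

**Product.** Quality is $\theta\in\{L,H\}$, and the price is $c\in(L,H)$. The prior probability of $H$ is $p_1\in(0,1)$. The discount factor is $\beta\in(0,1)$, and $\delta:=1-\beta$.

**Consumers.** Consumer $C_t$ arrives in period $t=1,2,\dots$. A purchase gives her $v_t-c$, and abstaining gives zero. Given $\theta$, the experiences $v_t$ are independent, with mean $\theta$ and a positive density $f_\theta$ on a common open interval. As in Smirnov and Starkov, we impose the following.

**Assumption (MLRP).** *The ratio $f_H/f_L$ is continuous and strictly increasing, with range $(0,\infty)$.*

A consumer buys if and only if her own expected payoff from buying is nonnegative. After buying, she wants to maximize the discounted payoffs of later consumers.

**Reviews and notes.** A buyer posts a public review $m_t\in[0,1]$. Any standard Borel set of reviews can be coded in this interval, and we do so without comment. She also chooses an input $a_t$ from a finite set $\mathcal A$. A *channel* $Q$ turns it into a note $s_t$ from a finite set, drawn with probability $Q(s_t|a_t)$ independently of everything else. The original model has $|\mathcal A|=1$.

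**Timing.** In period $t$:

1. $C_t$ reads the reviews $R_t=(m_1,\dots,m_{t-1})$ and decides whether to buy.
2. If she buys, she observes $v_t$ and, when $t\ge2$, the note $s_{t-1}$. She sees no earlier notes.
3. She then chooses $m_t$ and $a_t$.

If a consumer abstains, nothing is learned and all her successors abstain too. Let $\tau\le\infty$ be the number of purchases.

### 3.2 Histories, State Variables, Strategies

We represent a belief $p$ by its *odds* $\frac{p(H-c)}{(1-p)(c-L)}$, so that a consumer buys when her odds are at least one. The prior odds are $x$. We assume $x\ge1$, since otherwise nobody buys.

Write $\mathbb P_\theta$ and $\mathbb E_\theta$ for probabilities and expectations given $\theta$, and let
$$Z_t:=f_H(v_t)/f_L(v_t),\qquad \Pi_n:=Z_1\cdots Z_n,\qquad \Pi_0:=1.$$
Under $\mathbb P_L$, the $Z_t$ are independent copies of an atomless variable $Z$ with mean one and full support on $(0,\infty)$.

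A strategy of $C_t$ maps $(R_t,s_{t-1},v_t)$ measurably to a distribution over $(m_t,a_t)$. A *norm* is a commonly known profile of strategies. It determines three odds for $C_t$: the public odds $Y_t$ given $R_t$, her odds $U_t$ after reading the note, and her final odds $X_t=U_tZ_t$. Initially $Y_1=U_1=x$.

### 3.3 Maximization Problem and Equilibrium Definitions

Expected discounted consumer welfare equals $[\,p_1(H-c)-(1-p_1)(c-L)\Lambda\,]/\delta$, where
$$\Lambda:=x\,\mathbb E_H[\beta^\tau]+\mathbb E_L[1-\beta^\tau].$$
We call $\Lambda$ the *loss*. Its two terms measure the cost of abandoning a good product and the cost of buying a bad one.

In the *commitment* model, society chooses a norm. Let $\Lambda(Q)$ be the infimum of the loss over all norms. The *first-best loss* $\Lambda^*$ is that of a planner who sees all experiences and dictates when purchases stop. Thus $\Lambda(Q)\ge\Lambda^*$.

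**Definition.** *An equilibrium with cheap talk is a norm and a system of beliefs such that beliefs follow Bayes' rule wherever it applies, consumers buy exactly when their expected payoff is nonnegative, and each buyer's choice of $(m_t,a_t)$ maximizes the expected discounted payoffs of later consumers given $(R_t,s_{t-1},v_t)$.*

As in Smirnov and Starkov, unused reviews are read as bad news and end purchases. Unlike them, we let strategies depend on the reviews through more than the public belief, because the reviews also determine what a note means. Every equilibrium has a loss of at least $\Lambda(Q)$.

## 4 Three-Period Model with a Reliable Bit

Suppose there are three consumers and no discounting. In the first best, $C_3$ follows a purchase by $C_2$ if and only if $X_1Z_2\ge1$. Hence $C_2$ should buy whenever
$$X_1-1+\mathbb E_L\big[(X_1Z_2-1)^+\mid X_1\big]>0,$$
that is, whenever $X_1$ exceeds some cutoff $z<1$.

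To induce a purchase when $X_1\in(z,1)$, the first reviewer must pool these odds with odds above one. Without notes, $C_2$ then does not know $X_1$ and sometimes gives $C_3$ the wrong advice.

With a binary note, $C_1$ can instead make every pool contain just two points. Let $\nu$ be the law of $X_1$ under $\mathbb P_L$, restricted to $(z,\infty)$. She acts as follows.

- If $X_1\le z$, she posts "stop".
- If $X_1=l\in(z,1)$, she draws a decoy $r$ with probability proportional to $(r-1)^+\nu(dr)$ and posts $(l,r)$.
- If $X_1=r\ge1$, then with probability $\int(1-y)^+\nu(dy)\big/\int(y-1)^+\nu(dy)$ she draws a decoy $l$ with probability proportional to $(1-l)^+\nu(dl)$ and posts $(l,r)$. Otherwise she posts $(r,r)$.

The ratio in the last case is at most one because $x\ge1$. Under $\mathbb P_L$, a review $(l,r)$ with $l<r$ comes from odds $l$ with probability $\lambda=(r-1)/(r-l)$. The public odds after it are therefore $\lambda l+(1-\lambda)r=1$, and $C_2$ buys. The note then tells her which entry is true. She reports $X_1Z_2$ to $C_3$, and the first best is attained.

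## 5 Infinite-Horizon Model with Commitment

With more periods, $C_2$ must hide something from $C_3$, and one might expect the secrets to accumulate. They do not. Given the public record, her final odds again have a known distribution with mean at least one. She can apply the same rule to this distribution, after which the old pair and the old note are no longer needed.

For a general channel, define
$$\rho:=\max_{a,a'\in\mathcal A}\ \sum_{s:\,Q(s|a')=0}Q(s|a).$$
This is the largest probability with which one input produces a note that rules out another. A reliable bit has $\rho=1$, and a bit erased with probability $\eta$ has $\rho=1-\eta$. A bit flipped with probability $\eta\in(0,1)$ has $\rho=0$, as does the model without notes. The condition $\rho=1$ says that $Q$ has positive zero-error capacity in the sense of Shannon (1956).

**Theorem 1.** *Fix any $\beta\in(0,1)$. If $\rho=1$, some norm attains the first best. If $\rho<1$, then $\Lambda(Q)>\Lambda^*$.*

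One reliable bit is thus necessary as well as sufficient. No enlargement of a finite alphabet helps as long as any two inputs can be confused.

We next find the size of the loss when $\rho<1$. With the convention $0^0=1$, let
$$\Gamma(y):=\sum_{n\ge1}\rho^{\,n-1}\,\mathbb E_L\big[(y-\Pi_n)^+\big].$$
This function is finite, convex, strictly increasing and unbounded, with $\Gamma(0)=0$. Define $\varepsilon=\varepsilon(\delta)$ by $\Gamma(\varepsilon)=\delta$. Then $\varepsilon\to0$ as $\delta\to0$.

**Theorem 2.** *Suppose $\rho<1$. There are positive finite constants $\kappa$ and $\bar\kappa$, independent of $\beta$, such that for every $\beta\in(0,1)$,*
$$\kappa\,\frac{\varepsilon}{1+\varepsilon}\ \le\ \Lambda(Q)\ \le\ \bar\kappa\,\varepsilon .$$

The intuition is as follows. Public odds must stay at or above one, so unfavorable evidence can be stored only with the help of the note. After any review that induces a purchase, some input has a substantial probability under high quality. A note that this input could have produced cannot make its reader very pessimistic. Strong pessimism therefore survives each period with probability at most $\rho$, whatever the reviews say.

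To abandon the product at odds $y$, society must then meet a bad enough run of experiences before its memory fails. A lower $y$ protects good products but prolongs the wait for such a run. The equation $\Gamma(\varepsilon)=\delta$ balances the two costs. The upper bound is attained by the same pairing rule as in Theorem 1, with a different cutoff.

For normal experiences the rates are explicit. We write $f\asymp g$ if $f/g$ is bounded away from zero and infinity, and $f\sim g$ if $f/g\to1$.

**Proposition 1.** *Let $v_t\sim\mathcal N(\theta,\sigma^2)$ and $d:=(H-L)/\sigma$. As $\delta\to0$:*

1. *If $0<\rho<1$, then $\Lambda(Q)\asymp\delta^{1/(1+\alpha)}$, where $\alpha>0$ solves $\alpha(1+\alpha)=2\ln(1/\rho)/d^2$.*
2. *If $\rho=0$, then $\ln(1/\varepsilon)\sim d\sqrt{2\ln(1/\delta)}$ and $\Lambda(Q)\sim\kappa_0\,\varepsilon$, where*
$$\kappa_0:=\min\{Q(s|a')/Q(s|a):\ Q(s|a)>0\}.$$

Without notes $\kappa_0=1$, so part 2 gives the least loss in the original model. It vanishes more slowly than any power of $\delta$. A platform serving patient reviewers should therefore prefer a flag that is often visibly missing to one that is occasionally wrong in either direction.

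## 6 Cheap Talk Model

### 6.1 Reliable Notes

Without commitment, a reviewer must want to follow the norm after she has seen her experience. With a reliable bit this costs nothing, and neither binary quality nor MLRP is needed.

**Theorem 3.** *Let $\rho=1$ and $\beta\in(0,1)$. Let quality $\theta$ have any prior on a bounded interval with mean at least $c$, and let experiences be i.i.d. given $\theta$, with mean $\theta$. Then the first best is the outcome of an equilibrium with cheap talk. In it, each buyer's strategy is time-invariant and depends only on the last review, the note, and her own experience.*

A reviewer who follows the pairing rule obtains the continuation that she would choose if she could dictate all later purchases. No other message can do better. She is also indifferent among decoys, since her successor learns the truth whichever one she draws. Thus reviews can be as vague as persuasion requires, at no cost in welfare.

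### 6.2 Unreliable Notes

When a note can fail, the decoy affects later decisions, and this indifference may break down. Nevertheless, a loss that is polynomial in $\delta$ remains attainable.

**Proposition 2.** *In the model of Section 3, suppose $\rho>0$. Fix $z>0$ and let*
$$\alpha_z:=\frac{\ln\big(\rho\,\mathbb P_L(Z\le z)\big)}{\ln\mathbb E_L[Z\mid Z\le z]}\in(0,\infty).$$
*For every $\beta$ there is an equilibrium with cheap talk that uses only the reviews "continue" and "stop", such that the loss is $O\big(\delta^{1/(1+\alpha_z)}\ln(1/\delta)\big)$ as $\delta\to0$.*

Together with Proposition 1, this gives the same classification for normal experiences with and without commitment. The first best is attainable exactly when $\rho=1$. A loss bounded by a positive power of $\delta$ is attainable exactly when $\rho>0$.

## 7 Conclusion

In the single-product model of Smirnov and Starkov, the entire advantage of a planner over decentralized reviewers can be recovered with one hidden bit. Everything else may be public, and nobody needs to commit. When notes are noisy, the order of the least loss depends on the channel only through how often a note can be conclusive.

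Two questions remain open. We do not know whether cheap talk attains the order in Theorem 2 when $0<\rho<1$. We also do not know how much hidden memory is needed with several products, where even a planner may be unable to persuade consumers to follow the first best.

## Appendix

Except in the proof of Theorem 3, $\mathbb P$ and $\mathbb E$ stand for $\mathbb P_L$ and $\mathbb E_L$. We write $\mathbb E[W;D]$ for $\mathbb E[W\mathbf 1_D]$. Experiences are defined for all $t$, whether or not a purchase occurs. Let $\gamma:=\mathbb E\sqrt Z<1$. Let $q$ be the smallest positive entry of $Q$, and set $\kappa:=q/|\mathcal A|\le1$.

### A.1 Supplementary Lemmas

**Lemma 1.** *Under any norm, on $\{\tau\ge t\}$,*
$$\mathbb E[X_t|R_t]=Y_t,\qquad Y_{t+1}=\mathbb E[X_t|R_{t+1}],\qquad U_{t+1}=\mathbb E[X_t|R_{t+1},s_t].$$
*Moreover, $\Lambda=\mathbb E[\beta^\tau X_\tau+1-\beta^\tau]$, where $\beta^\tau X_\tau:=0$ if $\tau=\infty$.*

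*Proof.* Neither strategies nor the channel depend on $\theta$. Hence $\Pi_t$ is the density of $\mathbb P_H$ with respect to $\mathbb P_L$ on all events through period $t$. The odds given any part $\mathcal G$ of this information are therefore $\mathbb E[x\Pi_t|\mathcal G]$.

The variables $(m_t,a_t,s_t)$ are generated from $(R_t,s_{t-1},v_t)$ with fresh randomness, so adding them to $C_t$'s information leaves her odds at $X_t$. The three identities follow by iterated expectations. Since $R_{t+1}$ determines whether $\tau=t$, we also get $x\mathbb P_H(\tau=t)=\mathbb E[X_t;\tau=t]$, which gives the last claim. ∎

In particular,
$$U_{t+1}=\frac{\sum_aQ(s_t|a)\,\mathbb E[X_t\mathbf 1\{a_t=a\}|R_{t+1}]}{\sum_aQ(s_t|a)\,\mathbb P(a_t=a|R_{t+1})}.\tag{1}$$

Let $J(y)$ be the infimum of $\mathbb E[\beta^{\tau}y\Pi_{\tau}+1-\beta^{\tau}]$ over randomized stopping times $\tau\ge0$ of the experiences. Let $K(y)$ be the infimum over $\tau\ge1$. Both functions are concave and take values in $[0,1]$. By discounted dynamic programming,
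$$J(y)=\min\{y,K(y)\},\qquad K(y)=\delta+\beta\,\mathbb EJ(yZ),$$
and it is optimal to stop as soon as the current odds $y$ satisfy $y\le K(y)$.

**Lemma 2.** *$K$ is continuous and strictly concave on $[0,\infty)$. There is $x^*\in(0,1)$ such that $y\le K(y)$ if and only if $y\le x^*$. Also, $\Lambda^*=K(x)=O(\delta\ln(1/\delta))$.*

*Proof.* $J$ is continuous, being concave with $0\le J(y)\le y$. By bounded convergence, so is $K$.

Suppose $K$ is affine on $[y_1,y_2]$, where $0<y_1<y_2$. Then $J$ is affine on $[y_1z,y_2z]$ for almost every value $z$ of $Z$, hence for a dense set of $z$. So $J$ is affine on $(0,\infty)$. This is impossible, since $J(y)=y$ for $y\le\delta$ and $J\le1$.

Next, $K(0)=\delta>0$ and $K(1)\le\delta+\beta\mathbb E\min\{Z,1\}<1$. Concavity gives $x^*$, and $x\ge1$ gives $\Lambda^*=J(x)=K(x)$.

Finally, consider stopping when $x\Pi_n\le\delta$. By Markov's inequality, $\mathbb P(\tau>n)\le\min\{1,\gamma^n\sqrt{x/\delta}\}$. The loss is at most $\delta+\delta\mathbb E\tau=O(\delta\ln(1/\delta))$. ∎

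The next lemma is the classical two-point decomposition, in the form that we need.

**Lemma 3.** *Let $\nu$ be a finite measure on a standard Borel space of types, and let $g$ be integrable with $\int g\,d\nu\ge0$. Each type can announce a random pair $(l,r)$ containing that type so that, almost surely, one of the following holds:*

1. *$l=r$ and $g(r)\ge0$;*
2. *$g(l)<0\le g(r)$, and the conditional probability of type $l$ given the pair is $\lambda=g(r)/(g(r)-g(l))$. The conditional mean of $g$ is then zero.*

*Proof.* Write $\nu(g^\pm)$ for the integrals of the positive and negative parts of $g$, so that $\nu(g^-)\le\nu(g^+)$. If $\nu(g^-)=0$, every type announces itself twice.

Otherwise, a type $l$ with $g(l)<0$ draws $r$ from $g^+\nu/\nu(g^+)$. A type $r$ with $g(r)\ge0$ draws $l$ from $g^-\nu/\nu(g^-)$ with probability $\nu(g^-)/\nu(g^+)$, and otherwise announces $(r,r)$. On $\{g(l)<0\le g(r)\}$, the two kinds of sender generate the measures
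$$\frac{g(r)\,\nu(dl)\nu(dr)}{\nu(g^+)}\qquad\text{and}\qquad\frac{-g(l)\,\nu(dl)\nu(dr)}{\nu(g^+)}.$$
Bayes' rule gives $\lambda$. ∎

These formulas are measurable in $\nu$, so they define a strategy when $\nu$ depends on the history.

**The pairing norm with cutoff $z\in(0,1)$.** Fix inputs $a^-,a^+$ that attain $\rho$ in the roles of $a,a'$. Call a note $s$ an *alarm* if $Q(s|a^+)=0$. Reviewers use only whether the note is an alarm, and we compute $U_t$ and $X_t$ for this coarser channel. It can be represented by independent variables $\xi_t\in\{0,1\}$ with mean $\rho$: an alarm occurs if and only if $a_t=a^-$ and $\xi_t=1$.

If $X_t\le z$, the buyer posts "stop". Otherwise she posts the pair from Lemma 3, where $g(y)=y-1$ and $\nu$ is the law of $X_t$ given $R_t$, restricted to $(z,\infty)$. She enters $a^-$ if $X_t<1$ and $a^+$ otherwise.

**Lemma 4.** *The pairing norm is well defined, and $\tau$ is the first $t$ with $X_t\le z$. If $\rho=1$, then $U_{t+1}=X_t$ on $\{\tau>t\}$. If $\rho<1$, then on $\{\tau>t\}$,*
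$$U_{t+1}\le\max\{X_t,1/(1-\rho)\},\qquad\text{and}\qquad U_{t+1}\le X_t\ \text{ if }\xi_t=1.$$

*Proof.* If $Y_t\ge1$, then $\int g\,d\nu\ge Y_t-1\ge0$, because the omitted types have $g<0$. So Lemma 3 applies. After "stop" we have $Y_{t+1}\le z<1$. After $(r,r)$ we have $Y_{t+1}=U_{t+1}=X_t=r\ge1$.

After $(l,r)$ with $l<r$, we have $Y_{t+1}=1$. An alarm gives $U_{t+1}=l$, and its absence gives
$$U_{t+1}=\frac{1-\rho\lambda l}{1-\rho\lambda}.$$
This number is an average of $l$ and $r$, so it is at most $r$. It equals $r$ if $\rho=1$, and it is at most $1/(1-\rho)$ if $\rho<1$. In particular, $U_{t+1}>X_t$ is possible only if $X_t=l$ and $\xi_t=0$. ∎

**Lemma 5.** *Suppose that a norm satisfies $U_{t+1}\le\max\{X_t,k_0\}$ on $\{\tau>t\}$ for every $t$. Let $k:=4(\sqrt x+\sqrt{k_0})^2/(1-\gamma)^2$. Then*
$$\mathbb E\tau\le2\sum_{t\ge1}\mathbb P(\tau\ge t,\ U_t\le k).$$

*Proof.* Since $Z_t$ is independent of the past,
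$$\mathbb E[\sqrt{U_{t+1}};\tau>t]\le\gamma\,\mathbb E[\sqrt{U_t};\tau\ge t]+\sqrt{k_0}\,\mathbb P(\tau\ge t).$$
The finite sum $M_T:=\sum_{t\le T}\mathbb E[\sqrt{U_t};\tau\ge t]$ therefore satisfies $(1-\gamma)M_T\le(\sqrt x+\sqrt{k_0})\,\mathbb E[\tau\wedge T]$. By Markov's inequality,
$$\sum_{t\le T}\mathbb P(\tau\ge t,\ U_t>k)\le M_T/\sqrt k\le\tfrac12\mathbb E[\tau\wedge T].$$
Subtract this from $\sum_{t\le T}\mathbb P(\tau\ge t)=\mathbb E[\tau\wedge T]$ and let $T\to\infty$. ∎

### A.2 Proof of Theorem 1

**Step 1. If $\rho=1$, the first best is attained.**

Use the pairing norm with cutoff $x^*$. By Lemma 4, $X_t=x\Pi_t$ on $\{\tau\ge t\}$, and purchases stop at the first $t$ with $x\Pi_t\le x^*$. This is the first-best rule.

**Step 2. If $\rho<1$, every norm satisfies**
$$\mathbb E[(1-U_2)^+;\tau\ge2]\le(1-\kappa)\,\mathbb E[(1-X_1)^+;\tau\ge2].\tag{2}$$

Condition on a first review with $Y_2\ge1$, and put
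$$n_a:=\mathbb E[(1-X_1)^+\mathbf 1\{a_1=a\}|R_2],\qquad h_a:=\mathbb E[(X_1-1)^+\mathbf 1\{a_1=a\}|R_2].$$
Let $n:=\sum_an_a$. Since $Y_2\ge1$, we have $\sum_ah_a\ge n$. By (1),
$$\mathbb E[(1-U_2)^+|R_2]=\sum_s\Big(\sum_aQ(s|a)(n_a-h_a)\Big)^+=n-\sum_s\min\Big\{\sum_aQ(s|a)n_a,\ \sum_aQ(s|a)h_a\Big\}.$$
Choose inputs $a,a'$ with $n_a\ge n/|\mathcal A|$ and $h_{a'}\ge n/|\mathcal A|$. Because $\rho<1$, some note has positive probability under both. Its term in the last sum is at least $\kappa n$. Integrating over reviews proves (2).

**Step 3. If $\rho<1$, then $\Lambda(Q)>\Lambda^*$.**

Given $(R_2,s_1)$ with $\tau\ge2$, the number of further purchases is a randomized stopping time of $v_2,v_3,\dots$. Hence
$$\Lambda\ge\delta+\beta\,\mathbb E[X_1;\tau=1]+\beta\,\mathbb E[K(U_2);\tau\ge2].$$
Let $W:=X_1$ on $\{\tau=1\}$ and $W:=U_2$ on $\{\tau\ge2\}$. Then $\mathbb E[X_1|W]=W$. Using $\Lambda^*=\delta+\beta\mathbb EJ(X_1)$ and $J\le K$, we obtain
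$$\frac{\Lambda-\Lambda^*}{\beta}\ge\mathbb E[X_1-J(X_1);\tau=1]+\big(\mathbb EK(W)-\mathbb EK(X_1)\big).$$
Both terms on the right are nonnegative. Suppose that both tend to zero along a sequence of norms. Note that the law of $X_1$ does not depend on the norm.

On a nondegenerate compact subinterval of $(x^*,1)$, the function $y-J(y)$ is bounded away from zero. Since the first term vanishes, so does the probability of stopping with $X_1$ in this interval. Thus $\liminf\mathbb E[(1-X_1)^+;\tau\ge2]>0$.

Jensen's inequality gives $\mathbb EK(\frac{W+X_1}2)\le\mathbb EK(W)$, so the second term is at least
$$\mathbb E\Big[2K\Big(\frac{W+X_1}2\Big)-K(W)-K(X_1)\Big].$$
By Lemma 2, the integrand is continuous, nonnegative, and positive whenever $W\ne X_1$. The pairs $(W,X_1)$ are tight, as both coordinates are nonnegative with mean $x$. Therefore $W-X_1\to0$ in probability, and $\mathbb E(1-X_1)^+-\mathbb E(1-W)^+\to0$. But by (2), this difference is at least $\kappa\,\mathbb E[(1-X_1)^+;\tau\ge2]$, a contradiction. ∎

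### A.3 Proof of Theorem 2

**Step 1. For every norm and every convex, nonincreasing $\varphi:[0,\infty)\to[0,\infty)$,**
$$\mathbb E[\varphi(U_{t+1});\tau>t]\le\varphi(\kappa)\,\mathbb P(\tau>t)+\rho\,\mathbb E[\varphi(X_t);\tau>t].\tag{3}$$

On $\{\tau>t\}$ we have $Y_{t+1}\ge1$. So there is an input $a^\circ$, determined by $R_{t+1}$, with $\mathbb E[X_t\mathbf 1\{a_t=a^\circ\}|R_{t+1}]\ge1/|\mathcal A|$. Let $D:=\{\tau>t,\ Q(s_t|a^\circ)=0\}$.

On $\{\tau>t\}\setminus D$, the numerator of (1) is at least $\kappa$ and its denominator is at most one. Hence $\varphi(U_{t+1})\le\varphi(\kappa)$ there.

The event $D$ is determined by $(R_{t+1},s_t)$, so Jensen's inequality gives $\mathbb E[\varphi(U_{t+1});D]\le\mathbb E[\varphi(X_t);D]$. Given $(R_{t+1},X_t,a_t)$, the probability of $D$ is at most $\rho\mathbf 1\{\tau>t\}$ by the definition of $\rho$. This proves (3).

**Step 2. If (3) holds with some constant $\kappa\in(0,1]$, then $\Lambda\ge\kappa\varepsilon/(1+\varepsilon)$.**

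Let $y:=\varepsilon/(1+\varepsilon)$. By convexity, $\Gamma(y)\le\delta/(1+\varepsilon)=(1-y)\delta$. For $n\ge0$ and $t\ge1$, put
$$\varphi_n(u):=\mathbb E(\kappa y-u\Pi_n)^+,\qquad I_{t,n}:=\mathbb E[\varphi_n(X_t);\tau\ge t],\qquad I_{0,n}:=0.$$
Each $\varphi_n$ is convex, nonincreasing and nonnegative. Independence of $Z_t$ and (3) give
$$I_{t,n}=\mathbb E[\varphi_{n+1}(U_t);\tau\ge t]\le\varphi_{n+1}(\kappa)\,\mathbb P(\tau\ge t)+\rho\,I_{t-1,n+1}.$$
For $t=1$, the inequality holds because $U_1=x\ge\kappa$. Iterating,
$$I_{t,0}\le\kappa\sum_{n=1}^t\rho^{n-1}\,\mathbb E(y-\Pi_n)^+\ \mathbb P(\tau\ge t-n+1).$$
Let $B:=\mathbb E[1-\beta^\tau]=\delta\sum_{j\ge1}\beta^{j-1}\mathbb P(\tau\ge j)$. Multiplying by $\beta^t$, using $\beta^t\le\beta^{t-n}$, and summing over $t$ yields
$$\mathbb E[\beta^\tau(\kappa y-X_\tau)]\le\sum_{t\ge1}\beta^tI_{t,0}\le\kappa\,\Gamma(y)B/\delta\le\kappa(1-y)B.$$
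By Lemma 1,
$$\Lambda\ge\kappa y(1-B)-\kappa(1-y)B+B=\kappa y+(1-\kappa)B\ge\kappa y.$$

**Step 3. Some norm has loss at most $\bar\kappa\varepsilon$.**

Take $k$ from Lemma 5 with $k_0=1/(1-\rho)$, and note that $k\ge k_0$. If $k\varepsilon\ge1$, uninformative reviews give the loss $1\le k\varepsilon$. Otherwise, use the pairing norm with cutoff $k\varepsilon$. By Lemma 1, its loss is at most $k\varepsilon+\delta\,\mathbb E\tau$.

Let $N_t:=\min\{n\ge1:\xi_{t+n}=0\}$, so that $\mathbb P(N_t=n)=(1-\rho)\rho^{n-1}$. Consider the events
$$\mathcal E_t:=\{\tau\ge t,\ U_t\le k\}\cap\{Z_t\le1,\ \xi_t=0\}\cap\{Z_{t+1}\cdots Z_{t+N_t}\le\varepsilon\}.$$
The three sets are independent. The third has probability at least
$$\sum_{n\ge1}(1-\rho)\rho^{n-1}\,\mathbb E(\varepsilon-\Pi_n)^+/\varepsilon=(1-\rho)\delta/\varepsilon.$$

On $\mathcal E_t$ we have $t\le\tau\le t+N_t$. Indeed, if purchases reach period $t+N_t$, then Lemma 4 gives $U_{t+1}\le k$, and $U_{j+1}\le X_j$ for $t<j<t+N_t$. Hence $X_{t+N_t}\le k\varepsilon$, and that buyer posts "stop".

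The intervals $[t,t+N_t]$ with $\xi_t=0$ overlap only at their endpoints, so at most two of the events $\mathcal E_t$ occur. With Lemma 5, this gives
$$2\ge\sum_t\mathbb P(\mathcal E_t)\ge\frac{\mathbb E\tau}2\cdot\mathbb P(Z\le1)\,(1-\rho)^2\,\frac\delta\varepsilon.$$
The upper bound follows with $\bar\kappa:=k+4/[\mathbb P(Z\le1)(1-\rho)^2]$. ∎

### A.4 Proof of Proposition 1

Under $\mathbb P$, the variable $\ln Z$ is normal with mean $-d^2/2$ and variance $d^2$.

**Step 1. Part 1.**

We have $\mathbb EZ^{-\alpha}=e^{d^2\alpha(1+\alpha)/2}=1/\rho$. Reweight each $Z_t$ by the density $\rho Z_t^{-\alpha}$, and denote the new expectation by $\tilde{\mathbb E}$. Then $S_n:=-\ln\Pi_n$ is a random walk with normal steps of mean $\mu=d^2(\alpha+\frac12)>0$, and
$$\Gamma(y)=\frac{y^{1+\alpha}}\rho\sum_{n\ge1}\tilde{\mathbb E}\,\psi\big(S_n-\ln(1/y)\big),\qquad\psi(u):=e^{-\alpha u}(1-e^{-u})^+.$$

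We use the renewal theorem for random walks with nonarithmetic steps of finite mean $\mu>0$ (Feller, 1971, Section XI.9). It states that the expected number of visits to $(h,h+1]$ tends to $1/\mu$ as $h\to\infty$. The function $\psi$ vanishes on $(-\infty,0]$, decays exponentially, and is bounded away from zero on $[1,2]$. Hence the sum stays between two positive constants as $y\to0$. So $\varepsilon\asymp\delta^{1/(1+\alpha)}$, and Theorem 2 applies.

**Step 2. Part 2: the size of $\varepsilon$ and the lower bound.**

Let $G(y):=\mathbb P(Z\le y)$. With $\rho=0$ we have $\frac y2G(\frac y2)\le\Gamma(y)\le yG(y)$. The normal tail estimate gives $\ln\Gamma(y)\sim-(\ln y)^2/(2d^2)$ as $y\to0$, and so $\ln(1/\varepsilon)\sim d\sqrt{2\ln(1/\delta)}$.

Since $\rho=0$, all inputs can produce the same notes, and $\kappa_0\in(0,1]$. By (1),
$$\kappa_0Y_{t+1}\le U_{t+1}\le Y_{t+1}/\kappa_0.\tag{4}$$
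Thus (3) holds with $\kappa_0$ in place of $\kappa$. Step 2 of the previous proof gives $\Lambda(Q)\ge\kappa_0\varepsilon/(1+\varepsilon)$.

**Step 3. Part 2: the upper bound.**

Fix $\eta\in(0,1)$. Choose $a^-,a^+$ and $s^\circ$ with $Q(s^\circ|a^+)/Q(s^\circ|a^-)=\kappa_0$. Use the pairing norm with these inputs, but let reviewers read the full note. Set the cutoff to $z:=(1+\eta)(\kappa_0+\eta)\varepsilon$, which is below one for small $\delta$.

As in Lemma 4, purchases stop when $X_t\le z$, and $Y_{t+1}=1$ after a pair with $l<r$. By (4), Lemma 5 applies with $k_0=1/\kappa_0$.

After a pair with $l<r$ and the note $s^\circ$,
$$U_{t+1}=\frac{\lambda l+\kappa_0(1-\lambda)r}{\lambda+\kappa_0(1-\lambda)}\le l+\frac{\kappa_0}{1-1/r},$$
because $(1-\lambda)r\le1$ and $\lambda\ge1-1/r$. Choose $r_0>1$ so that this bound is at most $\kappa_0+\eta$ whenever $l\le\eta/2$ and $r\ge r_0$. A buyer with $X_t\in(z,1)$ draws a decoy $r\ge r_0$ with probability
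$$\frac{\mathbb E[(X_t-1)\mathbf 1\{X_t\ge r_0\}|R_t]}{\mathbb E[(X_t-1)^+|R_t]}\ge\frac{\mathbb E[(Y_tZ_t-r_0)^+|R_t]}{Y_t}\ge\mathbb E(Z-r_0)^+.$$
The first inequality uses Jensen's inequality in $U_t$, and the second uses $Y_t\ge1$.

Suppose $\tau\ge t$ and $U_t\le k$. If $Z_t\le\eta/(2k)$, then $X_t\le\eta/2$. In that case either $\tau=t$, or $U_{t+1}\le\kappa_0+\eta$ with probability at least $q\,\mathbb E(Z-r_0)^+$. In the latter event, $Z_{t+1}\le(1+\eta)\varepsilon$ ends purchases. Therefore
$$\mathbb P(\tau\in\{t,t+1\})\ge\pi\,G\big((1+\eta)\varepsilon\big)\,\mathbb P(\tau\ge t,\ U_t\le k),$$
where $\pi>0$ does not depend on $\delta$ or $t$. Summing over $t$, and using Lemma 5 and $\delta\le\varepsilon G(\varepsilon)$, we get
$$\delta\,\mathbb E\tau\le\frac{4\varepsilon}\pi\cdot\frac{G(\varepsilon)}{G((1+\eta)\varepsilon)}.$$
The last ratio tends to zero because $\ln Z$ is normal. Hence $\Lambda(Q)\le z+o(\varepsilon)$. Letting $\eta\to0$ completes the proof. ∎

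### A.5 Proofs for Section 6

**Proof of Theorem 3.** Types are now posteriors $b$ over quality, and probabilities are not conditioned on $\theta$. Let $g(b):=\int\theta\,db-c$. The first-best value $V$ is the bounded measurable solution of
$$V=\max\{0,\hat V\},\qquad\hat V(b)=g(b)+\beta\,\mathbb E[V(b')|b],$$
where $b'$ is the posterior after one more experience. It is optimal to continue exactly on $\mathcal C:=\{\hat V\ge0\}$. Since $V\ge0$, we have $g<0$ outside $\mathcal C$.

*Strategies and beliefs.* Reviews are "stop" and pairs of elements of $\mathcal C$ of the two kinds in Lemma 3. The first consumer acts as if the last review were $(b_0,b_0)$, where $b_0$ is the prior.

After a pair $(l,r)$, a consumer puts weights $\lambda$ and $1-\lambda$ on the two posteriors, or full weight on $r$ if $l=r$. Her expected payoff is nonnegative, so she buys. She then adopts the belief $l$ if the note is an alarm and $r$ otherwise, and updates it with $v_t$ to $b_t$.

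If $b_t\notin\mathcal C$, she posts "stop". Otherwise she applies Lemma 3, with $\nu$ equal to the law of $b_t$ given the last review, restricted to $\mathcal C$. The lemma applies because $g(b_t)$ has nonnegative conditional mean and the omitted types have $g<0$. If $\nu(g^-)=0$, a type in $\mathcal C$ with $g<0$ has probability zero, and we let it post $(b_t,b_0)$. She enters $a^-$ if $g(b_t)<0$ and $a^+$ otherwise.

After "stop", beliefs are a mixture of posteriors with $g<0$, and nobody buys again.

*Consistency.* Since $\rho=1$, an alarm occurs if and only if $a^-$ was entered. By induction, on the path of play $b_t$ is the posterior given $v_1,\dots,v_t$, and Lemma 3 shows that the stated beliefs follow Bayes' rule. Purchases stop when this posterior leaves $\mathcal C$, which is the first-best rule.

*Optimality.* Consider a buyer with belief $b_t$. Whatever she posts and enters, the number of later purchases is a randomized stopping time of later experiences. Her continuation value is thus at most $V(b_t)$. Any prescribed choice either stops purchases with $b_t\notin\mathcal C$, or leads her successors to run the first-best rule from $b_t$. In both cases she obtains $V(b_t)$. ∎

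**Proof of Proposition 2.** Consider an auxiliary problem in which the only reviews are "continue" and "stop", and consumers are forced to obey them. We show that an optimal profile exists and is an equilibrium of the original game. The principle that a common-interest optimum is an equilibrium is familiar (McLennan, 1998). Here we must also show that obedience is voluntary.

**Step 1. An optimal profile exists.**

The rule in period $t$ matters only through finitely many numbers: the probability of each choice given each note and each quality. These numbers range over a compact set, by weak-* compactness of the set of randomized rules. The loss is continuous in the product topology, since periods after $T$ affect it by at most $(1+x)\beta^T$. So a minimizer exists.

**Step 2. Under any optimal profile, consumers are willing to obey.**

Fix a period $t$ reached with positive probability. If $C_t$ continues with input $a$, let $\tau_a\ge1$ be the number of further purchases. Put $A_a:=\mathbb E_H\beta^{\tau_a}$ and $B_a:=\mathbb E_L[1-\beta^{\tau_a}]$. The continuation loss is $X_t$ if she stops and $X_tA_a+B_a$ if she enters $a$. By optimality, she almost surely picks the smallest of these.

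Suppose she stops with positive probability at odds above one. Then $B_a\ge1-A_a$ for every $a$, so each option costs at least $\min\{X_t,1\}$ at every value of $X_t$. Now let her stop if and only if $X_t\le1$, and let nobody stop afterwards. This costs exactly $\min\{X_t,1\}$, a strict improvement. We conclude that she stops only when $X_t\le1$, almost surely.

Since $Z_t$ is unbounded, period $t+1$ is also reached with positive probability. The public odds after "continue" are at least $Y_t$, and hence at least one by induction. The public odds after "stop" are below one, because $X_t$ is atomless. If "stop" is unused, it is read as bad news.

**Step 3. Some optimal profile is an equilibrium.**

In each period, let a buyer who receives a zero-probability note believe and act as she would after some fixed note of positive probability. This leaves the outcome unchanged, so the modified profile is still optimal. Each buyer therefore minimizes the continuation loss after every note and almost every experience. Correcting her rule on the remaining null set of experiences changes no $A_a$ or $B_a$. Minimizing the continuation loss is her objective, so together with Step 2 we have an equilibrium.

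**Step 4. The optimal loss satisfies the bound.**

We use runs of increasing length, in the spirit of Cover (1969). Put $w:=\rho\,\mathbb P(Z\le z)$ and $u:=\mathbb E[Z|Z\le z]$. Both lie in $(0,1)$, and $w=u^{\alpha_z}$.

A *trial* of length $n$ occupies $n$ consecutive periods. A buyer enters $a^-$ if $Z_t\le z$ and she either opens the trial or has received an alarm. Otherwise she enters $a^+$. The last buyer of the trial posts "stop" if this same condition holds. A trial ends purchases with probability $h_n=\rho^{n-1}\mathbb P(Z\le z)^n\ge w^n$ under $L$, and with probability $u^nh_n$ under $H$.

Let $M:=\ln(2/w)$. For $n=n_0,n_0+1,\dots$ in turn, run $\lceil M/h_n\rceil$ trials of length $n$. Under $L$, each such group is survived with probability at most $e^{-M}=w/2$. Hence
$$\mathbb P_H(\tau<\infty)\le(M+1)\sum_{n\ge n_0}u^n=O(u^{n_0}),$$
$$\mathbb E\tau\le(M+1)\sum_{i\ge0}(w/2)^i(n_0+i)\,w^{-n_0-i}=O(n_0w^{-n_0}).$$
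The loss is at most $x\mathbb P_H(\tau<\infty)+\delta\mathbb E\tau$. With $n_0:=\lceil\ln\delta/\ln(uw)\rceil$, this is $O(\delta^{1/(1+\alpha_z)}\ln(1/\delta))$. The optimal profile does at least as well. ∎
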